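\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[When the order can be left unrestricted]{Fractional Calculus of Variations: when the order can be left unrestricted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We minimize the fractional integral of order $\alpha$ of $|{^c}D^\alpha y|^2+V(y)$, $V\geq0$, among functions with a continuous Caputo derivative. Scalar problems have a solution for every $\alpha$ and every $C^1$ potential. For systems this is true if, and only if, $\alpha>\frac12$. For $\alpha<\frac12$ we find the exact growth condition: a bound $V(u)=O(G(|u|))$ guarantees a solution if, and only if, $\int^\infty s\,ds/\log G(s)=\infty$.
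\end{abstract}

\maketitle

\section{Introduction}

Since the work of Riewe \cite{Riewe}, the fractional calculus of variations has produced many necessary conditions for a minimum. Such conditions locate a minimizer only if one exists in the space where they were derived. For integer order this is settled by the existence and regularity theory that began with Tonelli (see e.g. \cite{CV}).

For fractional order, trouble starts with the simplest problem. The integral $\int_0^1({^c}D^\alpha_{0^+}y)^2dt$, with $y(0)=0$ and $y(1)=1$, attains its infimum only if $\alpha>\frac12$, and the minimizer then has an unbounded Caputo derivative (cf. \cite{Agrawal,Ferreira}). Ferreira \cite{Ferreira} proposed to replace the integral by a fractional integral of the same order $\alpha$, a cost also used in \cite{Ali}. He derived the Euler--Lagrange equation in the space $\mathcal F$ of functions that are continuous together with their Caputo derivative, and showed that the simplest problem is then solved by $t^\alpha$, for every $\alpha$.

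Has the restriction $\alpha>\frac12$ really disappeared, or is this a feature of one example? We answer this question for Lagrangians made of a kinetic and a potential term. Let $0<\alpha<1$ and consider, for $y:[a,b]\to\mathbb R^n$,
\begin{equation}\label{P}
\begin{gathered}
\mathcal L(y)=\frac1{\Gamma(\alpha)}\int_a^b(b-t)^{\alpha-1}\left[|{^c}D^\alpha_{a^+}y(t)|^2+V(t,y(t))\right]dt\to\min,\\
y(a)=y_a,\quad y(b)=y_b.
\end{gathered}
\end{equation}
Throughout, the potential $V(t,u)$ is of class $C^1$ and satisfies
\begin{equation}\label{V}
V\geq0,\qquad |V_t|\leq C_V(1+V).
\end{equation}
The second condition is void for autonomous problems. No convexity is assumed.

The difficulty is that, for $\alpha\leq\frac12$, functions of finite energy may be unbounded. For $\alpha<\frac12$ they may also jump, and the usual bootstrap argument stops at potentials growing like $|u|^{2/(1-2\alpha)}$. For $\alpha<\frac14$ this leaves out even quartic polynomials. We prove the following.
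\begin{enumerate}
\item If $n=1$, then \eqref{P} has a solution in $\mathcal F$ for every $\alpha$, with no growth condition on $V$ (Theorem \ref{scalar}).
\item For every $n$ and every $\alpha$ there is a solution in $\mathcal F$ if $V(t,u)\leq MG(|u|)$, where $G:[0,\infty)\to[e,\infty)$ is nondecreasing and
\begin{equation}\label{T}
\int_1^\infty\frac{s\,ds}{\log G(s)}=\infty.
\end{equation}
This covers all polynomial and exponential rates, and even $\exp(s^2\log s)$.
\item Let $n\geq2$. If $\alpha<\frac12$ and \eqref{T} fails, there is a smooth autonomous potential with this growth for which \eqref{P} has no solution in $\mathcal F$. If $\alpha=\frac12$, there is one with growth $\exp(|u|^q)$, for any $q>2$ (Theorem \ref{counter}).
\end{enumerate}
In (1) and (2) every minimizer of finite energy belongs to $\mathcal F$, so there is no Lavrentiev gap. Note that \eqref{T} does not depend on $\alpha$ and has no relation with the Sobolev exponent. It has the form of T\"acklind's uniqueness condition for the heat equation \cite{Tacklind}.

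The earlier existence results known to us are of a different kind. Bourdin \cite{Bourdin} obtains weak solutions when $\alpha>\frac1p$, $p$ being the coercivity exponent, and the variational theory of fractional Hamiltonian systems is likewise set in the range $\alpha>\frac12$ (e.g. \cite{Torres}). In \cite{BOT} the Lagrangian is convex and controls the classical derivative. For Riemann--Liouville costs, existence is proved in \cite{BB} under compactness assumptions of Filippov type, and further necessary conditions are given in \cite{BF}. For related nonlocal systems of Ginzburg--Landau type, $L^\infty$ bounds were recently obtained in \cite{DGPV}. Here nothing is assumed on the direction of $V_u$.

\begin{remark}
We borrow several ideas. The proof of (1) reparametrizes time, as is customary for classical autonomous problems, and is akin to the Hamiltonian estimates of \cite{CabreSire}. For (2) and (3) we show that the kinetic energy in \eqref{P} has an extension in the sense of Caffarelli and Silvestre \cite{CS,ST}. We then derive a monotonicity formula by comparison with cones, as in \cite{SU}; for the fractional Laplacian such a formula is in \cite{CabreCinti}. The slow drift of a singularity in (3) recalls White's example \cite{White}, and the competitors measuring it are in the spirit of the epiperimetric inequalities of \cite{CSV}.
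\end{remark}

Section \ref{sect2} collects the fractional calculus we need, including the extension. In Section \ref{sect3} we prove (1) and (2). Section \ref{sect4} contains the examples that give (3).

\section{Fractional calculus}\label{sect2}

We refer to \cite{Samko} for the basic theory. The Caputo derivative is defined by ${^c}D^\alpha_{a^+}y=\frac d{dt}I^{1-\alpha}_{a^+}(y-y(a))$, where $I^{1-\alpha}_{a^+}$ is the left Riemann--Liouville integral. It is convenient to use the variable $x=(b-t)/(b-a)$. This multiplies $\mathcal L$ by $(b-a)^\alpha$ and $V$ by $(b-a)^{2\alpha}$, which affects none of our hypotheses. For functions on $[0,\infty)$ we put
$$I^\alpha v(x)=\frac1{\Gamma(\alpha)}\int_x^\infty(s-x)^{\alpha-1}v(s)ds,\qquad d\mu=\frac{x^{\alpha-1}}{\Gamma(\alpha)}dx.$$
Recall that $I^{1-\alpha}I^\alpha v(x)=\int_x^\infty v$, and that $I^\alpha$ is compact on $L^2(0,1)$. If $y$ is a constant plus $I^\alpha v$, we write
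$$Dy=v,\qquad\mathcal E(y)=\int_0^\infty|v|^2d\mu.$$
The dilation $y(\cdot/\ell)$ has derivative $\ell^{-\alpha}v(\cdot/\ell)$ and energy $\ell^{-\alpha}\mathcal E(y)$.

The admissible functions of finite energy form the set
$$\mathcal H=\Big\{y_a+I^\alpha v:\ v\in L^2(\mu),\ v=0\text{ on }(1,\infty),\ \int v\,d\mu=y_b-y_a\Big\}.$$
The integral condition says that $y(0)=y_b$. We denote by $\mathcal F$ the set of $y\in\mathcal H$ such that $Dy$ is continuous on $[0,1]$. This is the space of \cite{Ferreira}, with the boundary conditions built in.

\begin{proposition}[Hardy inequality]\label{hardy}
For $y\in\mathcal H$,
$$\int_0^\infty|y(r^2)-y_b|^2r^{-1-2\alpha}dr\leq C_\alpha\mathcal E(y).$$
\end{proposition}

\begin{proof}
We have $\Gamma(\alpha)x^{-\alpha}(y_b-y(x))=\int_0^\infty q(s)v(xs)ds$, where $q(s)=s^{\alpha-1}$ for $s<1$ and $q(s)=s^{\alpha-1}-(s-1)^{\alpha-1}$ for $s>1$. Apply Minkowski's inequality in $L^2(\mu)$, noting that $\int_0^\infty|q(s)|s^{-\alpha/2}ds<\infty$.
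\end{proof}

The next result says that, in the variable $r=\sqrt x$, $\mathcal E$ is the energy of the radial fractional Laplacian \emph{in dimension zero}. It rests on the classical link between fractional integrals and the Hankel transform (cf. \cite[\S18]{Samko}). We set
$$\kappa=1-2\alpha.$$

\begin{proposition}[Extension]\label{ext}
Let $0<\alpha\leq\frac12$. For a suitable $\gamma_\alpha>0$, put
$$\mathcal D(U)=\gamma_\alpha\int_0^\infty\!\!\int_0^\infty\frac{z^\kappa}{r}|\nabla U(r,z)|^2dr\,dz.$$
For every $y\in\mathcal H$ there is a function $U$, with trace $U(r,0)=y(r^2)$ and $\mathcal D(U)=\mathcal E(y)$, having the following property. Suppose that $\mathcal D(\Phi)<\infty$, that $\Phi$ vanishes outside a compact subset of $\{r>0,z\geq0\}$, and that its trace $\phi(r^2)=\Phi(r,0)$ vanishes for $r>1$. Then $y+\phi\in\mathcal H$ and
\begin{equation}\label{trace}
\mathcal E(y+\phi)\leq\mathcal D(U+\Phi).
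\end{equation}
\end{proposition}

\begin{proof}
Let $J_0,J_1$ be the Bessel functions and $\hat\phi(k)=-\int_0^\infty J_0(k\sqrt x)\phi'(x)dx$. We claim that, for $\phi\in C_c^\infty([0,\infty))$,
\begin{equation}\label{planch}
\mathcal E(\phi)=\frac{2^\kappa}{\Gamma(\alpha)}\int_0^\infty|\hat\phi(k)|^2k^{2\alpha-1}dk.
\end{equation}
Here $D\phi=-I^{1-\alpha}\phi'$. For $\phi=e^{-jx}$, $j\geq1$, we have $D\phi=j^\alpha e^{-jx}$ and $\hat\phi=e^{-k^2/4j}$. On the pair $e^{-ix},e^{-jx}$ the bilinear forms of both sides of \eqref{planch} equal $(ij/(i+j))^\alpha$. Hence \eqref{planch} holds for finite sums of these exponentials. By the Weierstrass theorem, given $\phi\in C_c^\infty([0,\infty))$ and $\varepsilon>0$, there is such a sum with $|\phi_\varepsilon'-\phi'|\leq\varepsilon e^{-x}$. Then $|D\phi_\varepsilon-D\phi|\leq\varepsilon e^{-x}$ and $|\hat\phi_\varepsilon-\hat\phi|\leq\varepsilon$. So $\hat\phi_\varepsilon$ is Cauchy in $L^2(k^{2\alpha-1}dk)$ with limit $\hat\phi$, and the claim follows.

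Let $\psi$ minimize $\int_0^\infty z^\kappa(\psi'^2+\psi^2)dz$ subject to $\psi(0)=1$, and let $d_\alpha>0$ be the minimum (cf. \cite{CS}). Put $\gamma_\alpha=2^\kappa/(\Gamma(\alpha)d_\alpha)$. Suppose first that $\eta=y-y_a\in C_c^\infty([0,\infty))$ and that $\Phi$ is smooth. Define
\begin{gather*}
U(r,z)=y(0)-r\int_0^\infty J_1(kr)\hat\eta(k)\psi(kz)dk,\\
\Psi(k,z)=\hat\eta(k)\psi(kz)-\int_0^\infty J_0(kr)\Phi_r(r,z)dr.
\end{gather*}
Since $(rJ_1(kr))_r=krJ_0(kr)$, Hankel inversion gives $U(r,0)=y(r^2)$. Using also $J_0'=-J_1$, we see that $\Psi$ is the Hankel transform of order $0$ of $-(U+\Phi)_r/r$, and that $\Psi_z/k$ is the transform of order $1$ of $-(U+\Phi)_z/r$. By Plancherel's theorem,
\begin{align*}
\mathcal D(U+\Phi)&=\gamma_\alpha\int_0^\infty\!\!\int_0^\infty z^\kappa\left(|\Psi_z|^2+k^2|\Psi|^2\right)dz\,\frac{dk}k\\
&\geq\gamma_\alpha d_\alpha\int_0^\infty|\hat\eta+\hat\phi|^2k^{2\alpha-1}dk=\mathcal E(y+\phi),
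\end{align*}
with equality if $\Phi=0$. In the same way $\mathcal E(\phi)\leq\mathcal D(\Phi)$. So far we have not used that $\phi=0$ on $(1,\infty)$.

For a general $y$, approximate $Dy$ in $L^2(\mu)$ by functions in $C_c^\infty(0,1)$. The corresponding extensions are Cauchy with respect to $\mathcal D$. Since
$$|U(r,z)-y(0)|^2\leq\frac{r^2}2\int_0^\infty|U_r(s,z)|^2\frac{ds}s,$$
they converge on bounded sets in the Sobolev space with weight $z^\kappa$, and so their traces converge. For a general $\Phi$, take smooth approximations $\Phi_j$ supported in a fixed compact subset of $\{r>0,z\geq0\}$. Then $D\phi_j$ converges in $L^2(\mu)$ to some $\zeta$ of bounded support, with $\phi=I^\alpha\zeta$ and $\int\zeta d\mu=\lim\phi_j(0)=0$. For $x>1$ we have $\int_x^\infty\zeta=I^{1-\alpha}\phi(x)=0$, so $\zeta=0$ there. Thus $y+\phi\in\mathcal H$, and \eqref{trace} passes to the limit.
\end{proof}

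\section{Problem formulation and main results}\label{sect3}

In the variable $x$, problem \eqref{P} reads
$$\mathcal L(y)=\mathcal E(y)+\int_0^1V(x,y(x))d\mu\to\min.$$
We call it \emph{regular} if $\mathcal L$ has minimizers in $\mathcal H$ and all of them belong to $\mathcal F$. They are then exactly the minimizers in $\mathcal F$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] $\mathcal L$ has a minimizer in $\mathcal H$.
\item[(ii)] If $y$ is such a minimizer and either $y$ or $V_u$ is bounded, then $y\in\mathcal F$. In particular, the problem is regular if $\alpha>\frac12$.
\item[(iii)] A minimizer in $\mathcal F$ minimizes $\mathcal L$ among the bounded elements of $\mathcal H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) $\mathcal L$ is finite at $y_a+(y_b-y_a)(1-x)_+^\alpha$. Along a subsequence of a minimizing sequence, $Dy_j$ converges weakly in $L^2(\mu)$ and, by compactness of $I^\alpha$, $y_j$ converges a.e. The limit is in $\mathcal H$. It is a minimizer by weak lower semicontinuity of the norm and Fatou's lemma.

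(ii) The first variation in the direction $I^\alpha\zeta$ exists and vanishes for each bounded $\zeta$ on $(0,1)$ with $\int\zeta d\mu=0$. By Fubini's theorem, for some $k\in\mathbb R^n$,
\begin{equation}\label{EL}
2Dy(x)+\frac{x^{1-\alpha}}{\Gamma(\alpha)}\int_0^x(x-s)^{\alpha-1}s^{\alpha-1}V_u(s,y(s))ds=k\quad\text{a.e. on }[0,1].
\end{equation}
As $V_u(s,y(s))$ is bounded, the second term is continuous on $(0,1]$ and is $O(x^\alpha)$ at $0$. So $y\in\mathcal F$. If $\alpha>\frac12$, all elements of $\mathcal H$ are bounded, by the Cauchy--Schwarz inequality.

(iii) Let $y\in\mathcal H$ be bounded and put $M_\varepsilon y(x)=\varepsilon^{-1}\int_x^{x+\varepsilon}y$. The operators $M_\varepsilon$ commute with $I^\alpha$. They are uniformly bounded on $L^2(\mu)$, because $\varepsilon^{-1}\int_{(s-\varepsilon)_+}^sx^{\alpha-1}dx\leq s^{\alpha-1}/\alpha$, and so they converge strongly to the identity. For suitable $c_\varepsilon\to0$, the functions $M_\varepsilon y+c_\varepsilon(1-x)_+^\alpha$ belong to $\mathcal F$. They are uniformly bounded, and their values of $\mathcal L$ tend to $\mathcal L(y)$.
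\end{proof}

Let $V_k=\chi_k(u)V$, where $\chi_k\in C_c^\infty(\mathbb R^n)$, $0\leq\chi_k\leq1$ and $\chi_k=1$ for $|u|\leq k$. These potentials satisfy \eqref{V} with the same constant. By Lemma \ref{basic}, the corresponding functional $\mathcal L_k$ has a minimizer $y_k$ in $\mathcal H$, and $y_k\in\mathcal F$. Also $\mathcal L_k(y_k)\leq\min_{\mathcal H}\mathcal L$.

\begin{lemma}\label{trunc}
If $\sup_k\|y_k\|_\infty<\infty$, then the problem is regular.
\end{lemma}

\begin{proof}
Take $k\geq\|y_k\|_\infty$ and let $y$ minimize $\mathcal L$ in $\mathcal H$. Then $\mathcal L_k(y)\leq\mathcal L(y)\leq\mathcal L(y_k)=\mathcal L_k(y_k)$. So $y$ minimizes $\mathcal L_k$, and $y\in\mathcal F$ by Lemma \ref{basic}(ii).
\end{proof}

\begin{theorem}[Scalar problems]\label{scalar}
Let $n=1$. Problem \eqref{P} is regular for every $0<\alpha<1$, every $V$ satisfying \eqref{V}, and all $y_a,y_b$.
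\end{theorem}

\begin{proof}
By Lemma \ref{trunc}, it is enough to bound a minimizer $y\in\mathcal F$ in terms of $\alpha$, $C_V$, $y_a$, $y_b$ and an upper bound for $\mathcal L(y)$. By symmetry we only bound $N=\max y$. We may assume that $N>\max\{y_a,y_b\}$, so that $N=y(\xi)$ with $0<\xi<1$. Write
$$y=y^*+\phi,\qquad y^*(x)=y(\max\{x,\xi\}).$$
Then $\phi\leq0$, and $\phi=0$ on $[\xi,\infty)$.

Let $v=Dy$ and $v^*=-\frac d{dx}I^{1-\alpha}(y^*-y_a)$. Clearly $v^*=v$ for $x>\xi$. For $x<\xi$,
$$v^*(x)=\frac\alpha{\Gamma(1-\alpha)}\int_\xi^\infty\frac{N-y(s)}{(s-x)^{1+\alpha}}ds=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{v(\xi+(\xi-x)s)}{s^{1-\alpha}(1+s)}ds.$$
The first formula follows by differentiation. The second one follows on inserting $N-y(s)=I^\alpha v(\xi)-I^\alpha v(s)$ and using
$$\alpha\int_\xi^\sigma\frac{(\sigma-s)^{\alpha-1}}{(s-x)^{1+\alpha}}ds=\frac{(\sigma-\xi)^\alpha}{(\xi-x)^\alpha(\sigma-x)}.$$
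By the second formula, $v^*$ is continuous at $\xi$. Hence $Dy^*=v^*$, and $\zeta=D\phi=v-v^*$ is continuous and vanishes on $[\xi,\infty)$. By the first formula, $(v^*)'$ is smooth, nonnegative and nondecreasing on $[0,\xi)$. It is integrable, since $v^*$ is bounded.

For $1\leq\ell<1/\xi$ the function $y_\ell=y^*+\phi(\cdot/\ell)$ belongs to $\mathcal F$, and
$$\mathcal E(y_\ell)=\mathcal E(y^*)+\ell^{-\alpha}\mathcal E(\phi)+2\int_0^\xi v^*(\ell x)\zeta(x)d\mu.$$
We compute the right derivative of the last integral at $\ell=1$. The interval $(\xi/\ell,\xi)$ contributes $o(\ell-1)$ to its increment, by continuity of $v^*$. On $(0,\xi/\ell)$ the difference quotients of $v^*(\ell x)$ converge in $L^1(\mu)$. The derivative is therefore $\int_0^\xi\varphi\zeta\,dx$, where $\varphi=x^\alpha(v^*)'/\Gamma(\alpha)$. This function is nondecreasing and vanishes at $0$, so
$$\int_0^\xi\varphi\zeta\,dx=\int_0^\xi\varphi'(s)\int_s^\xi\zeta(x)dx\,ds=\int_0^\xi\varphi'(s)I^{1-\alpha}\phi(s)ds\leq0.$$

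As for the potential, $y_\ell=y(\cdot/\ell)$ on $[0,\xi]$, $y_\ell=y+o(1)$ on $[\xi,\ell\xi]$, and $y_\ell=y$ beyond. Thus
$$\int_0^1V(x,y_\ell)d\mu=\ell^\alpha\int_0^{\xi/\ell}V(\ell x,y(x))d\mu+\int_\xi^1V(x,y)d\mu+o(\ell-1).$$
Since $V\geq0$, the right derivative of this expression is at most $\int_0^\xi(\alpha V+xV_x)d\mu$. Minimality gives $\alpha\mathcal E(\phi)\leq\int_0^\xi(\alpha V+xV_x)d\mu$. Finally $y_b-N=\int_0^\xi\zeta d\mu$, whence
\begin{equation}\label{bound}
\Gamma(\alpha+1)(N-y_b)^2\leq\mathcal E(\phi)\leq\Big(1+\frac{C_V}\alpha\Big)\mathcal L(y)+\frac{C_V}{\alpha\Gamma(\alpha+1)}.
\end{equation}
This is the required bound.
\end{proof}

\begin{remark}
For autonomous $V$ and in the original variables, \eqref{bound} says that a minimizer stays within distance $\sqrt{(b-a)^\alpha\mathcal L(y)/\Gamma(\alpha+1)}$ of the segment joining $y_a$ and $y_b$. So minimizers obey a Sobolev inequality which is false in $\mathcal H$ when $\alpha\leq\frac12$.
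\end{remark}

We turn to systems, with $0<\alpha\leq\frac12$. Let $y$ be a minimizer in $\mathcal F$, let $U$ be its extension, and fix $0<r_0<1$. For $\tau\geq0$ and $0\leq\theta\leq\pi$ put
$$\rho=\tfrac12r_0e^{-\tau},\qquad w(\tau,\theta)=U(r_0+\rho\cos\theta,\rho\sin\theta),\qquad w_\pm(\tau)=y((r_0\pm\rho)^2).$$
Let $\|\cdot\|$ be the norm of $L^2((0,\pi),\sin^\kappa\theta\,d\theta)$, and let $m(\tau)$ be the mean of $w(\tau,\cdot)$ for this measure. Define
$$A=\|w_\theta\|^2,\qquad W=1+V(r_0^2,\cdot),\qquad P=\lambda e^{-2\alpha\tau}\left(W(w_+)+W(w_-)\right),$$
where $\lambda=d_\alpha r_0^{4\alpha}$. For a.e. $\tau$, the function $w(\tau,\cdot)$ is absolutely continuous, with values $w_+$ at $0$ and $w_-$ at $\pi$, and
\begin{equation}\label{osc}
|w(\tau,\theta)-w(\tau,\theta')|^2\leq BA(\tau),\qquad B=\int_0^\pi\sin^{-\kappa}\theta\,d\theta<\infty.
\end{equation}
Null sets of values of $\tau$ will be discarded without mention.

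A \emph{filling} at $\tau$ is a bounded function $\tilde w(s,\theta)$, $s\geq0$, with $\tilde w(0,\cdot)=w(\tau,\cdot)$ and finite cost
\begin{multline*}
\mathcal C(\tilde w)=\int_0^\infty e^{-\kappa s}\left(\|\tilde w_s\|^2+\|\tilde w_\theta\|^2\right)ds\\
+\lambda e^{-2\alpha\tau}\int_0^\infty e^{-s}\left[W(\tilde w(s,0))+W(\tilde w(s,\pi))\right]ds.
\end{multline*}
If $r_0>\frac12$ we also require $\tilde w(s,0)=w_+(\tau)$ for all $s$. This preserves the condition $y=y_a$ on $(1,\infty)$.

\begin{lemma}[Monotonicity]\label{mono}
There is a positive, decreasing, absolutely continuous function $\Theta$ on $[0,\infty)$ such that $\Theta(0)+|m(0)|\leq C$ and, with $R=-\Theta'$,
\begin{gather}
|m'|^2+P+e^{-\tau}\leq CR,\qquad A\leq\kappa\Theta+R,\label{m1}\\
\max_\theta|w(\tau,\theta)-m(\tau)|\leq C_0\quad\text{if }R(\tau)\leq1,\label{m2}\\
\Theta(\tau)\leq\mathcal C(\tilde w)+CR(\tau)\quad\text{for every filling $\tilde w$ at }\tau,\label{m3}\\
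\Theta\leq C\Big(R+e^{-2\alpha\tau}\max_{[w_-,w_+]}W\Big).\label{m4}
\end{gather}
Here $[w_-,w_+]$ is a segment in $\mathbb R^n$. The constants depend only on $\alpha$, $C_V$, $y_b$ and an upper bound for $\mathcal L(y)+V(1,y_a)$, and not on $r_0$.
\end{lemma}

\begin{proof}
Let $K=\|w_\tau\|^2$, so that $|m'|^2\leq CK$, and let
$$F(\tau)=\int_0^\infty e^{-\kappa s}(K+A+P)(\tau+s)ds.$$
Put $V(x,\cdot)=V(1,\cdot)$ for $x>1$. Consider the part of $\mathcal D(U)$ in the half-disc of radius $\rho$ about $(r_0,0)$, and add the integral of $(1+V)d\mu$ over its diameter, where $d\mu=2r^{2\alpha-1}dr/\Gamma(\alpha)$. Freezing $r^{-1}$, $r^{2\alpha-1}$ and $1+V(r^2,\cdot)$ at $r=r_0$ changes this sum by a factor between $(1+Ce^{-\tau})^{-1}$ and $1+Ce^{-\tau}$; here we use \eqref{V}. The frozen sum equals $\gamma_\alpha r_0^{-1}\rho^\kappa F(\tau)$. In particular $F(0)\leq C$.

Replacing $w(\tau+s,\theta)$ by a filling produces a function $U+\Phi$ as in Proposition \ref{ext}, with bounded trace. By \eqref{trace} and Lemma \ref{basic}(iii),
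\begin{equation}\label{almost}
(1-Ce^{-\tau})F(\tau)\leq\mathcal C(\tilde w).
\end{equation}
We claim that
\begin{equation}\label{Fprime}
-F'=K+A+P-\kappa F\geq K+2\alpha P-Ce^{-\tau}F.
\end{equation}
The equality follows from the definition of $F$. The inequality is obvious if $\kappa=0$. If $\kappa>0$, it is \eqref{almost} for the filling independent of $s$, whose cost is $A/\kappa+P$. By Gronwall's lemma, $F\leq C$. We put $\Theta=F+C_1e^{-\tau}$ with $C_1$ large. Then \eqref{Fprime} gives \eqref{m1}, \eqref{osc} gives \eqref{m2}, and \eqref{almost} gives \eqref{m3}. Proposition \ref{hardy} yields $\int_0^1|w_--y_b|^2d\tau\leq C$. Together with \eqref{osc} and \eqref{m1}, this bounds $m(0)$.

Finally, take $\tilde w=w_++e^{-\nu s}(w(\tau,\cdot)-w_+)$. By \eqref{osc}, the first integral in its cost is at most $A(1+\pi B\nu^2)/(\kappa+2\nu)$. For a small fixed $\nu>0$ this is at most $A/(\kappa+\nu)\leq(\kappa\Theta+R)/(\kappa+\nu)$. Now \eqref{m3} gives \eqref{m4}.
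\end{proof}

We will often use that $\int_0^\infty R\leq C$ and that, by \eqref{m1},
\begin{equation}\label{holder}
|m(\tau')-m(\tau)|^2\leq C(\tau'-\tau)\int_\tau^{\tau'}R,\qquad\tau<\tau'.
\end{equation}

\begin{theorem}[Systems]\label{systems}
Let $n\geq1$ and $0<\alpha<1$. Suppose that $V$ satisfies \eqref{V} and $V(t,u)\leq MG(|u|)$, where $G:[0,\infty)\to[e,\infty)$ is nondecreasing and satisfies \eqref{T}. Then problem \eqref{P} is regular for all $y_a,y_b$.
\end{theorem}

\begin{proof}
We may assume that $\alpha\leq\frac12$. Apply Lemma \ref{mono} to $y_k$ and $V_k$; the constants do not depend on $k$ or $r_0$. There are arbitrarily large $\tau$ with $R(\tau)\leq1$, and $w_+(\tau)\to y_k(r_0^2)$. Hence $|y_k(r_0^2)|\leq\sup|m|+C_0$. By Lemma \ref{trunc}, it suffices to bound $m$ uniformly.

Using \eqref{m2} and \eqref{m4} where $R\leq1$, and $\Theta\leq C$ elsewhere, we get
\begin{equation}\label{decay}
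\Theta\leq C_2\left(R+e^{-2\alpha\tau}G(|m|+C_0)\right).
\end{equation}
We first show that, for $N$ larger than a fixed constant,
\begin{equation}\label{trap}
|m(\tau_0)|\leq N\ \text{ and }\ e^{2\alpha\tau_0}\geq G(2N)\quad\Longrightarrow\quad|m|<\tfrac32N\text{ on }[\tau_0,\infty).
\end{equation}
Let $N\geq2C_0$, $s=\tau-\tau_0$ and $\delta=\min\{\alpha,1/(2C_2)\}$. On the maximal interval $[\tau_0,\tau')$ where $|m|<\frac32N$, inequality \eqref{decay} gives $\Theta\leq C_2(R+e^{-2\alpha s})$. Therefore
$$(e^{\delta s}\Theta)'\leq-\tfrac12e^{\delta s}R+\tfrac12e^{-\alpha s}.$$
So $\int e^{\delta s}R\leq C$ on this interval. By \eqref{m1} and the Cauchy--Schwarz inequality, $\int|m'|\leq C_3$ there. If $N>2C_3$ this forces $\tau'=\infty$, which proves \eqref{trap}.

Fix $j_0$ so large that $2^{j_0}$ exceeds this threshold for $N$ and the bound for $|m(0)|$. Suppose that $\sup|m|>2^{J+1}$. For $j_0\leq j\leq J$, let $\tau_j$ be the first time at which $|m|=2^j$. By \eqref{trap}, $2\alpha\tau_j<\log G(2^{j+1})$. By \eqref{holder}, $4^{j-1}\leq C\tau_j\int_{\tau_{j-1}}^{\tau_j}R$ for $j>j_0$. Consequently
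$$\sum_{j=j_0+1}^J\frac{4^j}{\log G(2^{j+1})}\leq C\int_0^\infty R\leq C.$$
The full series diverges by \eqref{T}, so $J$ is bounded.
\end{proof}

\begin{corollary}[Euler--Lagrange equation]
Under the hypotheses of Theorem \ref{scalar} or of Theorem \ref{systems}, there are $y\in\mathcal F$ and $k\in\mathbb R^n$ such that $y(a)=y_a$, $y(b)=y_b$ and, on $[a,b]$,
$$2\,{^c}D^\alpha_{a^+}y(t)+\frac{(b-t)^{1-\alpha}}{\Gamma(\alpha)}\int_t^b(s-t)^{\alpha-1}(b-s)^{\alpha-1}V_u(s,y(s))ds=k.$$
\end{corollary}

\begin{proof}
This is \eqref{EL} for a minimizer, written in the variable $t$.
\end{proof}

\section{Examples}\label{sect4}

\begin{example}
Problem \eqref{P} is regular for every $\alpha$ when $n=1$ and $V(u)=\exp(e^{u^2})\sin^2u$. It is also regular for every $\alpha$ and $n$ when $V(u)$ is any nonnegative polynomial, for instance $(u_1u_2-1)^2$. Neither of these two potentials is convex, and for both of them $u\cdot V_u$ changes sign outside every ball.
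\end{example}

Our main examples show that Theorem \ref{systems} is sharp and that Theorem \ref{scalar} does not extend to systems.

\begin{theorem}\label{counter}
Let $n\geq2$, and suppose that either
\begin{enumerate}
\item[(a)] $0<\alpha<\frac12$, and $G:[0,\infty)\to[e,\infty)$ is nondecreasing and does not satisfy \eqref{T}; or
\item[(b)] $\alpha=\frac12$ and $G(s)=\exp(1+s^q)$ with $q>2$.
\end{enumerate}
Then there are $y_a$, $y_b$, a constant $\Lambda$ and $V\in C^\infty(\mathbb R^n)$, with $0<V(u)\leq\Lambda G(|u|)$, such that $\mathcal L$ has no minimizer in $\mathcal F$. All its minimizers in $\mathcal H$ are unbounded.
\end{theorem}

The idea is to separate $y_a$ from $y_b$ by a high wall which becomes thinner as $u_1\to\infty$. A minimizer has to jump over the wall. At each smaller scale it gains by moving the jump to a thinner place, and so it is driven to infinity.

\begin{proof}
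The last assertion follows from the preceding one and Lemma \ref{basic}(ii). It is enough to take $n=2$: further components, absent from $V$ and with zero boundary data, vanish for a minimizer.

\smallskip
\emph{Step 1: the potential.} Put $G(s)=G(0)$ for $s<0$. By mollification, choose a smooth nondecreasing $g$ with $\log G(s-1)\leq g(s)\leq\log G(s)$. We also choose a smooth, positive, convex, strictly decreasing function $f$ on $\mathbb R$ with $f(0)=1$; note that then $f(-\infty)=\infty$.

In case (b) we fix $1<p<q-1$ and require $f(s)=(1+s)^{-p}$ for $s\geq0$. In case (a) the numbers $\delta_j=4^{j+1}/g(2^{j-2})+2^{-j}$, $j\geq0$, are summable. We take $\varepsilon_j>0$ with $\sum\varepsilon_j=\frac12$ and $\varepsilon_j/\delta_j\to\infty$, and put
$$f(s)=\frac12+\sum_{j\geq0}\varepsilon_je^{-s/2^j}.$$
In both cases let $h=4f^2/B$. In case (a) we have $f(N/2)-f(N)\geq\varepsilon_j/5$ for $2^j\leq N<2^{j+1}$, and therefore
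\begin{equation}\label{gap}
\frac{N^2}{g(N/4)}+\frac1N=o\big(h(N/2)-h(N)\big),\qquad N\to\infty.
\end{equation}

Let $\Lambda\geq\sigma>1$. Define $\beta(s)=0$ for $|s|\leq1$, $\beta(s)=e^{-1/(|s|-1)}$ for $s<-1$, and $\beta(s)=\sigma^{-1}e^{-1/(s-1)}$ for $s>1$. Put
$$V(u)=\frac1{\Lambda^{-1}e^{-g(u_1)}+\beta(u_2/f(u_1))},\qquad y_a=(0,-2),\quad y_b=(0,2).$$
Then $V$ is smooth, $V\leq\Lambda e^{g(u_1)}\leq\Lambda G(|u|)$, and $V\geq\sigma/2$ where $u_2\geq0$. Call the sets $\{\pm u_2>f(u_1)\}$ the two \emph{wells}. In the wells,
$$V\leq V_\infty:=1/\beta(u_2/f(u_1)),\qquad V_\infty\geq1.$$
Since $f$ is convex, the sublevel sets of $V_\infty$ in each well are convex. So on a segment joining two points of the same well, $V_\infty$ is largest at an endpoint.

We will use the jump profiles
$$\omega_{N,l}(\theta)=\Big(N,\ \pm lf(N)\Big(1-\frac2B\int_0^\theta\sin^{-\kappa}\vartheta\,d\vartheta\Big)\Big),\qquad l>1.$$
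Their endpoints lie in different wells, and $\|\omega_{N,l}'\|^2=l^2h(N)$. When $w_+$ and $w_-$ lie in different wells, we choose the sign so that $\omega_{N,l}(0)$ is in the well of $w_+$.

\smallskip
\emph{Step 2: a filling for case (b).} Let $\alpha=\frac12$ and $N\geq0$, and suppose that $w=w(\tau,\cdot)$ has its endpoints in different wells. Consider the following filling. In unit time, move linearly from $w$ to $\omega_{N,2}$. Then follow $\omega_{\nu(s),2}$, where $\nu$ goes from $N$ up to a large $N'$ and back to $N$ with speed $|\nu'|=f(\nu)$. Finally, move linearly in unit time to the constant $(N,0)$ and stay there.

Along the round trip $\int f(\nu)^2ds\leq2\int_N^\infty f$. So the first integral in the cost is at most
\begin{equation}\label{trip}
C\left(A+\|w-\omega_{N,2}\|^2+(1+N)^{1-p}\right),
\end{equation}
where $C$ depends only on $p$. Until the end of the round trip, the values of $V$ at $\theta=0,\pi$ are at most $\max\{V_\infty(w_\pm),e\sigma\}$. Afterwards they are at most $\Lambda e^{g(N)}$. The duration of the trip tends to infinity with $N'$. We can thus make the potential cost of the final stage as small as we wish.

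\smallskip
\emph{Step 3: choice of $\sigma$ and $r_0$.} There is a bounded $y^0\in\mathcal H$ with $\mathcal E(y^0)\leq C$ and $\int_0^1V(y^0)d\mu\leq C\sigma$, where $C$ is independent of $\sigma$ and $\Lambda$. In case (a), take $y^0=y_b$ on $[0,1)$; its derivative is a multiple of $(1-x)^{-\alpha}\in L^2(\mu)$. In case (b), start from a fixed smooth function equal to $y_b$ for $r\leq\frac13$ and to $y_a$ for $r\geq\frac23$. In a fixed half-disc with centre $(\frac12,0)$ and radius in $(\frac16,\frac14)$, replace its extension by the filling of Step 2 with $N=0$. The trace has the required properties, by Proposition \ref{ext}.

Testing with $y^0(\cdot/\ell)$, where $\ell^\alpha=\sigma^{-1/2}$, we see that the infimum of $\mathcal L$ over the bounded elements of $\mathcal H$ is at most $C\sqrt\sigma$.

Suppose now that $y=(y_1,y_2)$ is a minimizer in $\mathcal F$. By Lemma \ref{basic}(iii), $\mathcal L(y)\leq C\sqrt\sigma$. Hence the set $E=\{r\in(0,1):y_2(r^2)>0\}$ has measure at most $C/\sqrt\sigma$. We fix $\sigma$ so that this bound is less than $\frac14$. \emph{From now on, the constants $c,C>0$ may depend on $\sigma$, but not on $\Lambda$ or $y$.} We will reach a contradiction for large $\Lambda$.

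Let $r_0$ be a maximum point on $[0,1]$ of $S(r)=|E\cap(0,r)|-r/2$. We have $S<0$ on $[\frac12,1]$. Proposition \ref{hardy} gives $r/2-Cr^{1+2\alpha}\leq S(r)\leq r/2$. So $c\leq r_0\leq\frac12$ and, by maximality,
\begin{equation}\label{sun}
|(r_0-\rho,r_0)\cap E|\geq\frac\rho2,\qquad|(r_0,r_0+\rho)\setminus E|\geq\frac\rho2,\qquad0<\rho\leq\frac{r_0}2.
\end{equation}
We apply Lemma \ref{mono} at $r_0$ and denote by $Y$ the first component of $m$. As $y$ is bounded, so is $Y$, by \eqref{osc}, \eqref{m1} and \eqref{holder}. Hence there is a first time $T$ such that
\begin{equation}\label{stop}
T=\tfrac12\log\Lambda+g(Y(T)-C_0).
\end{equation}
Note that $T\geq\frac12\log\Lambda$. It suffices to prove that $g(Y(T)-C_0)\geq T$ when $\Lambda$ is large.

\smallskip
\emph{Step 4: the wall is effective up to time $T$.} Let $\tau\leq T$ and $R(\tau)\leq1$. By \eqref{m1}, the bound $\lambda\geq c$ and the choice of $T$,
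$$V(w_\pm)\leq Ce^\tau\leq C\sqrt\Lambda\,e^{g(Y(\tau)-C_0)}\leq\tfrac12\Lambda e^{g(Y(\tau)-C_0)}$$
for large $\Lambda$. By \eqref{m2}, the first components of $w_\pm$ are at least $Y(\tau)-C_0$. The formula for $V$ now shows that each of $w_\pm$ lies in a well, and that $V_\infty(w_\pm)\leq2V(w_\pm)$. Thus
\begin{equation}\label{wells}
e^{-2\alpha\tau}V_\infty(w_\pm)\leq CR.
\end{equation}

Call $\tau\leq T$ a \emph{jump time} if $R(\tau)\leq1$ and $w_\pm$ lie in different wells. Then
\begin{align}
&\Theta\leq CR&&\text{if $\tau\leq T$ is not a jump time},\label{nojump}\\
&A\geq h(Y+C_0),\quad Y\geq-C&&\text{if $\tau$ is a jump time}.\label{jump}
\end{align}
Indeed, \eqref{nojump} is trivial if $R>1$, and otherwise follows from \eqref{m4} and \eqref{wells}. The first part of \eqref{jump} follows from \eqref{osc} and \eqref{m2}. The second part follows because $A\leq C$ and $h(-\infty)=\infty$. At a jump time the second component of $w$ changes sign, so its modulus is at most $\sqrt{BA}$.

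We also claim that, for $\tau\leq T-2$,
\begin{equation}\label{nondeg}
\varepsilon:=\int_\tau^{\tau+2}(R+A)\geq c\min\{1,f(Y(\tau)+C)^2\}.
\end{equation}
Assume that $\varepsilon\leq\frac13$. By \eqref{sun}, the second component of $w_-$ is positive on a subset of $[\tau,\tau+2]$ of measure at least $\frac12-e^{-2}>\frac13$. That of $w_+$ is nonpositive on a subset of measure greater than $\frac13$ too. Pick $\tau_1$ and $\tau_2$ in these two sets with $R+A\leq3\varepsilon\leq1$. Then $w_-(\tau_1)$ is in the upper well, and its first component is at most $Y(\tau)+C$. Using \eqref{osc} and \eqref{holder},
$$f(Y(\tau)+C)\leq|w_-(\tau_1)-w_+(\tau_2)|\leq C\sqrt\varepsilon,$$
which proves \eqref{nondeg}.

\smallskip
\emph{Step 5: conclusion in case (a).} Choose $N$ with $g(N/4)=T$. Then $N\to\infty$ as $\Lambda\to\infty$, and $T\geq N^2$ for large $\Lambda$, by \eqref{gap}. Put
$$l=1+1/N,\qquad X(\tau)=\left(\kappa\Theta(\tau)-l^2h(N)\right)_+.$$
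The function $X$ is nonincreasing and $X\leq C$. We claim that
\begin{equation}\label{loj}
N^{-2}X^2\leq C\left(R+e^{N-2\alpha\tau}\right)\quad\text{on }[0,T].
\end{equation}
By \eqref{nojump}, we need only consider a jump time. Let $\omega=\omega_{\max\{N,Y\},l}$. Then $\|\omega'\|^2\leq l^2h(N)$, $\|w-\omega\|\leq CN$, and $V_\infty\leq\sigma e^N$ at the endpoints of $\omega$. For $0\leq\eta\leq\frac12$, take the filling
$$\tilde w=w+(1+\kappa)\eta(1-e^{-s})(\omega-w).$$
Its endpoints move on segments inside the wells. Note that $\kappa(1+\kappa)\int_0^\infty e^{-\kappa s}(1-e^{-s})ds=1$. By \eqref{m3}, \eqref{wells} and the convexity of $\|\cdot\|^2$,
$$\kappa\Theta\leq(1-\eta)A+\eta l^2h(N)+C\left(\eta^2N^2+R+e^{N-2\alpha\tau}\right).$$
Since $A\leq\kappa\Theta+R$, this gives $\eta X\leq C(\eta^2N^2+R+e^{N-2\alpha\tau})$. The choice $\eta=cX/N^2$, with $c$ small, proves \eqref{loj}.

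On $[T/4,T/2]$ we have $e^{N-2\alpha\tau}\leq N^{-5}$ for large $\Lambda$. If $X(T/2)\geq1/N$, this term can be absorbed in \eqref{loj}, and we get $(1/X)'\geq cN^{-2}$ on that interval. In any case $X(T/2)\leq C(N^2/T+1/N)$, and so
\begin{equation}\label{upper}
\kappa\Theta(\tau)\leq h(N)+C\left(N^2/T+1/N\right),\qquad\tau\geq T/2.
\end{equation}

On the other hand, $\int_\tau^{\tau+2}(R+A)\leq4\Theta(\tau)$ by \eqref{m1}. As $f\geq\frac12$, \eqref{nondeg} gives $\Theta\geq c$ on $[0,T-2]$. Pick $\tau\in[T-2-N,T-2]$ with $R(\tau)\leq C/N$. For large $\Lambda$ we have $\tau\geq T/2$, and $\tau$ is a jump time by \eqref{nojump}. By \eqref{jump}, \eqref{m1}, \eqref{upper} and \eqref{gap},
$$h(Y(\tau)+C_0)\leq\kappa\Theta(\tau)+R(\tau)\leq h(N)+C\left(N^2/T+1/N\right)<h(N/2).$$
Hence $Y(\tau)>N/2-C_0$. By \eqref{holder}, $Y(T)-C_0\geq N/2-C\sqrt N\geq N/4$. So $g(Y(T)-C_0)\geq T$, contrary to \eqref{stop}.

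\smallskip
\emph{Step 6: conclusion in case (b).} Now $\kappa=0$ and $A\leq R$. Let $Z=1+\max\{Y,0\}$. At a jump time use the filling of Step 2 with $N=Z-1$. Since $Y\geq-C$ and $f(0)=1$, we have $\|w-\omega_{N,2}\|^2\leq C(A+f(N)^2)$. From \eqref{m1}, \eqref{m3}, \eqref{trip} and \eqref{wells} we obtain the first of the inequalities
\begin{equation}\label{half}
\Theta\leq C\left(R+Z^{1-p}\right)\ \text{ on }[0,T],\qquad\int_\tau^{\tau+2}R\geq cZ(\tau)^{-2p}\ \text{ for }\tau\leq T-2.
\end{equation}
At the other times it follows from \eqref{nojump}. The second inequality follows from \eqref{nondeg}.

Let $\Theta_i=\Theta(2i)$ and $\Delta_i=\Theta_i-\Theta_{i+1}\leq C$, for $2i+2\leq T$. By \eqref{holder}, the values of $Z$ on $[2i,2i+2]$ are comparable. Integrating the first inequality in \eqref{half} over this interval and using the second, we get $\Theta_i\leq C\Delta_i^{(p-1)/(2p)}$. With $\gamma=(p+1)/(p-1)$ this reads $\Delta_i\geq c\Theta_i^{1+\gamma}$, whence $\Theta_{i+1}^{-\gamma}-\Theta_i^{-\gamma}\geq c$. Therefore
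$$\int_{T/2}^TR\leq\Theta(T/2)\leq CT^{-(p-1)/(p+1)}.$$

Let $0<\eta<\frac12$. If $\eta T\geq4$, there is an interval $[\tau,\tau+2]\subset[T-\eta T,T]$ on which $\int R\leq C\eta^{-1}T^{-2p/(p+1)}$. By \eqref{half} and \eqref{holder},
$$Z(T)\geq Z(\tau)-|Z(T)-Z(\tau)|\geq\left(c\eta^{1/(2p)}-C\eta^{1/2}\right)T^{1/(p+1)}.$$
As $p>1$, the bracket is positive for a small fixed $\eta$. Then $g(Y(T)-C_0)\geq cT^{q/(p+1)}\geq T$ for large $\Lambda$, since $q>p+1$. This again contradicts \eqref{stop}.
\end{proof}

In conclusion, problem \eqref{P} has a solution in $\mathcal F$ for all potentials satisfying \eqref{V} and all boundary data if, and only if, $n=1$ or $\alpha>\frac12$. In the remaining cases the growth $\exp(|u|^q)$ is admissible precisely when $q\leq2$, and for $\alpha<\frac12$ the exact borderline is \eqref{T}. At $\alpha=\frac12$ we have shown that \eqref{T} is sufficient, but we do not claim that it is necessary.

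\end{document}
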